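\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\D}{\mathbb{D}}

\begin{document}
\title{How Far from an Eigenvalue is the Resolvent Like a Rank One Matrix?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greenbaum, Kyanfar and Salemi bounded the smallest singular value of $A-zI$ from above near a simple eigenvalue $\lambda$, using powers of the pseudoinverse of $A-\lambda I$. This gave disks in which the resolvent is large and is close to a rank one matrix. We prove upper and lower bounds that use only the condition number of $\lambda$, the second smallest singular value of $A-\lambda I$, and the nearby eigenvalues, and we find the best inclusion regions that these data allow. The bounds come from a Harnack inequality for the gap in Weyl's inequality, valid for every matrix and every disk. We also prove sharp converses to the pseudoinverse bound, characterize when its coefficients are small, and obtain a sharp estimate for the inner product of the leading left and right singular vectors of the resolvent.
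\end{abstract}

\section{Introduction}
Fix a complex $n$ by $n$ matrix $A$ with $n\ge2$, and list the singular values of $A-zI$ in {\em increasing} order as $s_1(z)\le\cdots\le s_n(z)$. The resolvent $R(z):=(A-zI)^{-1}$ has 2-norm $1/s_1(z)$, and its best rank one approximation has relative error $s_1(z)/s_2(z)$, a ratio taken to be $0$ at eigenvalues. Greenbaum, Kyanfar and Salemi \cite{GKS} introduced the first of the sets
\[
S_\epsilon(A):=\{z: s_1(z)/s_2(z)<\epsilon\},\qquad
\Lambda_\epsilon(A):=\{z:s_1(z)<\epsilon\},
\]
for $\epsilon\in(0,1)$, and compared it with the second, the $\epsilon$-pseudospectrum \cite{TE}. As they observed, the perturbation bound
\begin{equation}
|s_j(z)-s_j(z')|\le|z-z'| \label{lip}
\end{equation}
reduces the study of both sets near a simple eigenvalue to that of $s_1$.

Let $\lambda$ be such an eigenvalue, with unit left and right eigenvectors $u,v$ and condition number $\kappa=1/|u^Hv|$. Put $A_0:=A-\lambda I$ and $\sigma:=s_2(\lambda)$. The main estimate of \cite{GKS}, Theorem 4 there,\footnote{All numbering and comparisons refer to the January 2025 preprint of \cite{GKS}.} is
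\begin{equation}
s_1(z)\le|f(z)|,\qquad f(z):=(z-\lambda)\,u^H\bigl(I-(z-\lambda)A_0^\dag\bigr)^{-1}v, \label{gks}
\end{equation}
together with versions in which the power series of $f$ is truncated. The estimate is one-sided. It produces large disks when many of the numbers $u^H(A_0^\dag)^jv$ are small, and the relation of this condition to standard properties of $A$ was left open.

We show that standard quantities control $s_1$ from both sides. Let $\lambda+\sigma\mu_i$, $i=2,\ldots,m$, be the other eigenvalues at distance less than $\sigma$ from $\lambda$, and let $h:=\log(\kappa|\mu_2\cdots\mu_m|)$. Then $h\ge0$, and for $r=|\zeta|<1$,
\begin{equation}
\frac{(1-r^2)q_-}{1+rq_-}\le\frac{s_1(\lambda+\sigma\zeta)}{\sigma}\le\frac{(1-r^2)q_+}{1-rq_+},
\qquad
q_\pm=r\,e^{-h\frac{1\mp r}{1\pm r}}\prod_{i=2}^m\left|\frac{\zeta-\mu_i}{1-\bar\mu_i\zeta}\right| . \label{headline}
\end{equation}

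In Section \ref{sec:disk} we deduce (\ref{headline}) from our main result, Theorem \ref{thm:main}. That theorem has no hypotheses on the matrix or the disk, so it also covers multiple eigenvalues, arbitrary centers and approximations of higher rank. For contractions it reduces to a fact from the theory of characteristic functions \cite{NF}, from which we borrow the use of M\"obius transformations. Sharp resolvent bounds for contractions with given spectrum were obtained by Szehr and Zarouf \cite{SzZ}. Here $\|A_0\|/\sigma$ may be arbitrarily large. The other ingredient is the Schur complement of a bordered matrix, known as the effective Hamiltonian of a Grushin problem \cite{SjZ}.

Section \ref{sec:regions} gives regions contained in $S_\epsilon(A)$ and in $\Lambda_\epsilon(A)$, and shows that they are optimal for the data used.

Section \ref{sec:pinv} returns to (\ref{gks}). We give a converse with the best constant, and we determine when the numbers $u^H(A_0^\dag)^jv$ are small. The experiments in \cite{GKS} indicate that (\ref{gks}) remains accurate far from $\lambda$, and Section \ref{sec:large} proves this in an average sense.

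It was observed in \cite{GW,GKS} that the leading left and right singular vectors of $R(z)$ tend to be nearly orthogonal on $S_\epsilon(A)$, and \cite{GKS} asks where this happens. Section \ref{sec:inner} gives a sharp criterion. Section \ref{sec:open} lists some consequences and open problems.

We write $\|\cdot\|$ for the 2-norm, $\dag$ for the Moore--Penrose pseudoinverse, and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of a matrix $M$. Inequalities between Hermitian matrices refer to the semidefinite order. The open disk with center $c$ and radius $t$ is $\D(c,t)$, and $\D:=\D(0,1)$. For $a\in\D$ we set $b_a(z):=(z-a)/(1-\bar az)$. Eigenvalues are counted with algebraic multiplicity. The facts from potential theory that we use are in \cite{Ransford}.

\section{Analysis for an Arbitrary Disk} \label{sec:disk}
Replacing $A$ by $(A-cI)/\sigma$ moves any disk $\D(c,\sigma)$ to $\D$, so we work in $\D$ and write $r=|z|$. Let $\mu_1,\ldots,\mu_m$ be the eigenvalues of $A$ in $\D$, let $B:=\prod_i b_{\mu_i}$, and let $k$ be the number of singular values of $A$ that are less than $1$. For $z\in\D$ not an eigenvalue, define
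\begin{equation}
N(z):=(I-\bar zA)R(z)=(1-r^2)R(z)-\bar zI,\qquad
q(z):=\prod_{j=1}^n\frac1{\max\{1,\sigma_j(N(z))\}} . \label{Nq}
\end{equation}
Setting $q=0$ at eigenvalues makes $q$ continuous on $\D$. Since $(I-\bar zA)^H(I-\bar zA)-(A-zI)^H(A-zI)=(1-r^2)(I-A^HA)$, we have
\begin{equation}
N^HN=I+(1-r^2)R^H(I-A^HA)R . \label{inertia}
\end{equation}
By Sylvester's law of inertia, exactly $k$ singular values of $N(z)$ exceed $1$. In particular, $q=1/\|N\|$ when $k=1$.

Split a singular value decomposition as $A=U\Sigma V^H+U_2\Sigma_2V_2^H$, where the $k$ by $k$ matrix $\Sigma$ holds the singular values less than $1$. Put $T:=V_2\Sigma_2^{-1}U_2^H$, so that
\begin{equation}
TU=0,\qquad V^HT=0,\qquad TA=I-VV^H,\qquad TT^H\le I-VV^H . \label{Tprops}
\end{equation}
For $z\in\D$ define
\begin{equation}
\Phi(z):=zU^H(I-zT)^{-1}V,\qquad
\Theta(z):=\frac{\det(\Sigma-\Phi(z))}{\det(I-\Phi(z)\Sigma)} , \label{Theta}
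\end{equation}
with $\Theta:=1$ if $k=0$.

\begin{lemma} \label{lem:theta}
We have $\Theta=BF$, where $F$ is analytic and $0<|F|\le1$ on $\D$. Moreover, $|\Theta(z)|\le q(z)$ on $\D$, with equality at $z=0$.
\end{lemma}
\begin{proof}
If $k=0$, then $B=q=1$, so assume $k\ge1$. The matrix $Y:=U^H(I-zT)^{-1}$ satisfies $Y=U^H+zYT$ and $\Phi=zYV$. From (\ref{Tprops}),
\[
YA=\Sigma V^H+zY(I-VV^H),\qquad
YY^H=I+r^2YTT^HY^H\le I+r^2YY^H-\Phi\Phi^H .
\]
With $G:=\Sigma-\Phi$, these relations read
\begin{equation}
Y(A-zI)=GV^H,\qquad (1-r^2)YY^H\le I-\Phi\Phi^H . \label{Y}
\end{equation}
Thus $\|\Phi\|\le1$, and the denominator in (\ref{Theta}) has no zeros in $\D$.

The matrix $T+VU^H$ is nonsingular, and
\[
(T+VU^H)(A-zI)=I-zT+V\bigl[(\Sigma-I)V^H-zU^H\bigr].
\]
Taking determinants and using $V^H(I-zT)^{-1}=V^H$ gives
\[
\det(T+VU^H)\det(A-zI)=\det(I-zT)\det G .
\]
Hence $F:=\Theta/B$ is analytic and has no zeros in $\D$.

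Suppose $z$ is not an eigenvalue. Put $D:=(I-\Sigma^2)^{1/2}$ and
\[
X:=\sqrt{1-r^2}\,DV^HR=\sqrt{1-r^2}\,DG^{-1}Y .
\]
Since $I-A^HA\le VD^2V^H$, equation (\ref{inertia}) gives $N^HN\le I+X^HX$. All eigenvalues of the right side are at least $1$, so monotonicity of eigenvalues yields
\[
q^{-2}\le\det(I+X^HX)=\det(I+XX^H).
\]
By (\ref{Y}) and the identity $D^{-2}=I+\Sigma^2D^{-2}$,
\begin{align*}
I+XX^H&\le DG^{-1}\bigl[GD^{-2}G^H+I-\Phi\Phi^H\bigr]G^{-H}D\\
&=DG^{-1}(I-\Phi\Sigma)D^{-2}(I-\Phi\Sigma)^HG^{-H}D .
\end{align*}
The last matrix has determinant $|\Theta|^{-2}$. Therefore $|\Theta|\le q\le1$, and this also holds at eigenvalues. Since $|B|\to1$ uniformly as $r\to1$, the maximum principle gives $|F|\le1$. Finally, $\Theta(0)=\det\Sigma=q(0)$.
\end{proof}

The lemma bounds $q$ only from below. To obtain an upper bound at $z$, we move $z$ to the center of the disk and apply the lower bound at the old center.

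\begin{theorem} \label{thm:main}
For every square matrix $A$ there is a continuous function $g\ge0$ on $\D$ such that $q=|B|e^{-g}$ and
\begin{equation}
g(z)\le\frac{1+|b_a(z)|}{1-|b_a(z)|}\,g(a)\qquad\mbox{for all }a,z\in\D . \label{harnack}
\end{equation}
In particular, with $h:=g(0)$,
\begin{equation}
q_-(z)\le q(z)\le q_+(z),\qquad q_\pm(z):=|B(z)|\exp\Bigl(-h\,\frac{1\mp |z|}{1\pm |z|}\Bigr). \label{qpm}
\end{equation}
\end{theorem}
\begin{proof}
Let $E$ be the finite set of $a\in\D$ for which $A-aI$ or $I-\bar aA$ is singular, and define $g:=\log(|B|/q)$ on $\D\setminus E$. Take $a,z\in\D\setminus E$, and put $\tilde A:=b_a(A)$ and $\tilde z:=b_a(z)$. Mark the objects belonging to $\tilde A$ with a tilde.

The disk automorphism $b_{\tilde z}\circ b_a$ vanishes at $z$, so it is a unimodular multiple of $b_z$. Since $N(z)=b_z(A)^{-1}$, the matrix $\tilde N(\tilde z)$ is a unimodular multiple of $N(z)$, and $\tilde q(\tilde z)=q(z)$. The eigenvalues of $\tilde A$ in $\D$ are the $b_a(\mu_i)$, so likewise $|\tilde B(\tilde z)|=|B(z)|$.

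By Lemma \ref{lem:theta}, $H:=-\log|\tilde F|$ is a nonnegative harmonic function on $\D$ with
\[
g(z)\le H(\tilde z),\qquad g(a)=H(0).
\]
Thus $g(a)\ge0$, and Harnack's inequality $H(\tilde z)\le H(0)(1+|\tilde z|)/(1-|\tilde z|)$ proves (\ref{harnack}) off $E$. It follows that $g$ is bounded and uniformly continuous on $\D(0,t)\setminus E$ for each $t<1$. It therefore extends continuously to $\D$, and both $q=|B|e^{-g}$ and (\ref{harnack}) persist. Applying (\ref{harnack}) to the points $0$ and $z$ in both orders gives (\ref{qpm}).
\end{proof}

If $A$ is nonsingular, then $e^h=|\mu_1\cdots\mu_m|/(s_1(0)\cdots s_k(0))$, and $h\ge0$ is a form of Weyl's inequality \cite{Weyl}. The theorem says that the gap in this inequality obeys Harnack's inequality as $A$ is moved by automorphisms of the disk.

\begin{corollary} \label{cor:s1}
If $k\ge1$, then $(1-r)^kq_-(z)\le s_1(z)\cdots s_k(z)\le(1+r)^kq_+(z)$ on $\D$. If $k=1$, then
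\begin{equation}
\frac{(1-r^2)q_-}{1+rq_-}\le\frac{(1-r^2)q}{1+rq}\le s_1\le\frac{(1-r^2)q}{1-rq}\le\frac{(1-r^2)q_+}{1-rq_+} . \label{s1}
\end{equation}
\end{corollary}
\begin{proof}
All terms vanish at eigenvalues. Elsewhere, let $x_j:=1/\sigma_j(N(z))\in(0,1)$ for $j\le k$, so that $q=x_1\cdots x_k$. By (\ref{Nq}), $|1/x_j-(1-r^2)/s_j|\le r$. Hence
\[
(1-r)x_j\le\frac{(1-r^2)x_j}{1+rx_j}\le s_j\le\frac{(1-r^2)x_j}{1-rx_j}\le(1+r)x_j .
\]
These bounds increase with $x_j$, and (\ref{qpm}) completes the proof.
\end{proof}

For $k=1$, it follows from (\ref{s1}) that
\begin{equation}
e^{-h}=\lim_{z\to0}s_1(z)/|B(z)| . \label{hlimit}
\end{equation}
If $\mu_1=0$ is a simple eigenvalue, then $s_1(z)/|z|\to1/\kappa$, because the residue of $R$ at $0$ has norm $\kappa$. Thus $e^h=\kappa|\mu_2\cdots\mu_m|$, which proves (\ref{headline}).

\section{Optimal Inclusion Regions} \label{sec:regions}
For $k=1$, the small loss in passing from $q$ to $s_1$ in (\ref{s1}) can be avoided. Given $z\in\D$ and $0<\eta<1-|z|$, write $z=\tau|z|$ with $|\tau|=1$, and set
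\begin{equation}
\alpha_\pm:=\operatorname{artanh}(|z|\pm\eta),\qquad
w:=\tau\tanh\frac{\alpha_++\alpha_-}2,\qquad p:=\tanh\frac{\alpha_+-\alpha_-}2 . \label{wp}
\end{equation}
Geometrically, $\D(z,\eta)=\{\zeta:|b_w(\zeta)|<p\}$.

\begin{theorem} \label{thm:regions}
Suppose $s_1(0)<s_2(0)=1$. Let $\mathcal M$ be the set of square matrices, of any order, that have this property and have the same $\mu_1,\ldots,\mu_m$ and $h$ as $A$. Let $z,\eta,w,p$ be as in (\ref{wp}).
\begin{enumerate}
\item If $q_+(w)<p$, then $z\in\Lambda_\eta(A)$ and $z\in S_{\eta/(1-|z|)}(A)$.
\item If $q_-(w)\ge p$, then $z\notin\Lambda_\eta(A)$ and $z\notin S_{\eta/(1+|z|)}(A)$.
\item If $q_+(w)>p$, there is an $A'\in\mathcal M$ with $z\notin\Lambda_\eta(A')$ and $z\notin S_{\eta/(1-|z|)}(A')$.
\item If $q_-(w)<p$, there is an $A'\in\mathcal M$ with $z\in\Lambda_\eta(A')$.
\end{enumerate}
\end{theorem}
\begin{proof}
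By (\ref{wp}), $|z|\pm\eta=(|w|\pm p)/(1\pm p|w|)$. Adding and multiplying these two equations gives
\[
z=\frac{(1-p^2)w}{1-p^2|w|^2},\qquad |z|^2-\eta^2=\frac{|w|^2-p^2}{1-p^2|w|^2}.
\]
Expanding the squares now shows that, for every vector $x$,
\[
\|(A-wI)x\|^2-p^2\|(I-\bar wA)x\|^2=(1-p^2|w|^2)\bigl(\|(A-zI)x\|^2-\eta^2\|x\|^2\bigr).
\]
The left side is negative for some $x$ exactly when $w$ is an eigenvalue or $\|N(w)\|>1/p$. So, for every matrix with $k=1$,
\begin{equation}
s_1(z)<\eta\iff q(w)<p . \label{equiv}
\end{equation}
Items 1 and 2 follow from (\ref{equiv}), (\ref{qpm}), and the bounds $1-|z|\le s_2(z)\le1+|z|$ given by (\ref{lip}).

For items 3 and 4 we use Horn's theorem \cite{Horn}: there is a matrix with prescribed eigenvalues and singular values provided that, for each $j$, the product of the $j$ largest eigenvalue moduli is at most the product of the $j$ largest singular values, with equality for the full products. Thus any finite list of points $\nu_i\in\D$ is the spectrum of a matrix $K$ with singular values $1,\ldots,1,\prod|\nu_i|$. (Such model matrices are also the extremal matrices in \cite{SzZ}.) By (\ref{inertia}), all but the largest singular value of the corresponding $N(\zeta)$ equal $1$. The largest is then $|\det N(\zeta)|$, so the function $q$ of $K$ is
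\begin{equation}
q_K(\zeta)=\prod_i|b_{\nu_i}(\zeta)| . \label{model}
\end{equation}

If $h>0$, choose $|\xi|=1$ and an integer $\ell\ge2$, and put $t:=e^{-h/(m+\ell-1)}$. If $h=0$, put $\ell:=0$ and $t:=1$; in that case $m\ge1$, since $|B(0)|=s_1(0)<1$. Let $K$ have eigenvalues $t\mu_1,\ldots,t\mu_m$ and $\ell$ copies of $t\xi$, and define
\begin{equation}
A':=\mbox{blockdiag}(t^{-1}K,\ \tau,\ \tau). \label{extremal}
\end{equation}
The eigenvalues of $A'$ in $\D$ are the $\mu_i$. Its two smallest singular values are $t^{m+\ell-1}\prod|\mu_i|=e^{-h}|B(0)|=s_1(0)$ and $1$. As $\zeta\to0$, (\ref{s1}) and (\ref{model}) show that the smallest singular value of $A'-\zeta I$ is asymptotic to $t^{-1}q_K(t\zeta)$, and hence to $e^{-h}|B(\zeta)|$. By (\ref{hlimit}), $A'\in\mathcal M$.

When $h>0$, let $\ell\to\infty$. Then $t\to1$ and $\ell(1-t^2)\to2h$. Since $1-|b_{t\xi}(\zeta)|^2=(1-t^2)(1-|\zeta|^2)/|1-t\bar\xi\zeta|^2$, we obtain
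\[
q_K(\zeta)\longrightarrow|B(\zeta)|\exp\Bigl(-h\,\frac{1-|\zeta|^2}{|\xi-\zeta|^2}\Bigr)
\]
locally uniformly in $\D$. When $h=0$ the two sides are equal and no limit is needed. At $\zeta=w$, the right side is $q_+(w)$ for $\xi=-\tau$ and $q_-(w)$ for $\xi=\tau$.

Apply (\ref{equiv}) to $K$ with the point $tz$ and the level $t\eta$. The associated pair in (\ref{wp}) tends to $(w,p)$. For large $\ell$, the smallest singular value of $t^{-1}K-zI$ is therefore at least $\eta$ in item 3, where we take $\xi=-\tau$. It is less than $\eta$ in item 4, where we take $\xi=\tau$. The last two blocks of $A'-zI$ have singular value $1-|z|>\eta$. They do not affect whether $z\in\Lambda_\eta(A')$, and they make the second smallest singular value of $A'-zI$ at most $1-|z|$. This proves both items.
\end{proof}

Apart from the borderline case $q_+(w)=p$, item 1 thus finds exactly those points of $\D$ that the data force into $S_\epsilon(A)$. Within $\D(0,1-\eta)$, items 1 and 2 likewise find the points forced into, and out of, $\Lambda_\eta(A)$.

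A simpler statement uses only the distance to the next eigenvalue. For $0<r,d<1$ define
\[
\gamma(r,d):=\frac{\log\bigl((r+d)/(1+rd)\bigr)}{\log d},\qquad\gamma(r,1):=\frac{1-r}{1+r}.
\]
This exponent is positive and decreases with $r$. The function $\Gamma(y):=\log\frac{1+re^{-y}}{r+e^{-y}}$ has $\Gamma(0)=0$ and $\Gamma'(y)=(1-r^2)/(1+r^2+2r\cosh y)$. It is therefore concave for $y\ge0$, and $\Gamma(y)/y$ decreases from $(1-r)/(1+r)$. Consequently
\begin{equation}
\gamma(r,d)\le\frac{1-r}{1+r},\qquad \frac{r+x}{1+rx}\le x^{\gamma(r,d)}\quad(d\le x\le1). \label{gamma}
\end{equation}

\begin{corollary} \label{cor:disks}
Let $\lambda$ be a simple eigenvalue with condition number $\kappa$, let $\sigma=s_2(\lambda)$, and suppose $\D(\lambda,d\sigma)$ contains no other eigenvalue, where $0<d\le1$. For $0<r<1$ put $Q:=r\kappa^{-\gamma(r,d)}$. The disk $|z-\lambda|\le r\sigma$ lies in $\Lambda_\epsilon(A)$ if $\sigma Q<\epsilon$, and it lies in $S_\epsilon(A)$ if $(1+r)Q/(1-rQ)<\epsilon$.
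\end{corollary}
\begin{proof}
Take $\lambda=0$ and $\sigma=1$. Both expressions increase with $r$, so it suffices to treat $|z|=r$. There $|b_\mu(z)|\le(r+|\mu|)/(1+r|\mu|)$, and (\ref{gamma}) gives
\[
q_+(z)\le r\bigl(e^{-h}|\mu_2\cdots\mu_m|\bigr)^{\gamma(r,d)}=Q\le r .
\]
By (\ref{s1}), $s_1(z)\le(1-r^2)Q/(1-rQ)\le Q$, while $s_2(z)\ge1-r$.
\end{proof}

For fixed $d$ and $\epsilon$, the radius guaranteed for $S_\epsilon(A)$ tends to $\sigma$ as $\kappa\to\infty$. The only form of \cite[Theorem 4]{GKS} that can be evaluated from $\kappa$ and $\sigma$ is its first truncation, $s_1/\sigma\le\beta:=r/\kappa+r^2$, and this never gives a radius above $\sqrt\epsilon\,\sigma$. For example, the sampling matrix in \cite{GKS} has eigenvalues $0,1,\ldots,9$, and the values reported at its worst conditioned eigenvalue are $\sigma\approx6.6$ and $1/\kappa\approx7.6\cdot10^{-7}$. With $r=0.3$ we get $Q\approx5.7\cdot10^{-4}$, so $S_{10^{-3}}(A)$ contains a disk of radius about $2$. The bound $\beta$ gives about $0.2$.

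There is a gain even when $d$ is unknown. Concavity gives $h\Gamma'(0)+\sum_{i\ge2}\Gamma(-\log|\mu_i|)\ge\Gamma(\log\kappa)$, so $q_+\le\beta/(1+r/\kappa)$. Then (\ref{s1}) becomes $s_1/\sigma\le\beta(1+r)/(1+r+\beta)<\beta$.

\section{Relation to the Pseudoinverse Bound} \label{sec:pinv}
The upper bound in (\ref{headline}) uses less information than $|f|$, and it may be larger or smaller than $|f|$. We now ask how accurate $|f|$ itself is. The definition of $f$ makes sense whenever $\lambda$ has geometric multiplicity one.

\begin{theorem} \label{thm:converse}
Let $\lambda$ be an eigenvalue with $\sigma=s_2(\lambda)>0$. For $r=|z-\lambda|/\sigma<1$,
\begin{equation}
\frac{(1-r^2)|f(z)|}{1+r|f(z)|/\sigma}\le s_1(z)\le|f(z)| . \label{converse}
\end{equation}
For no $r\in(0,1)$ can $1-r^2$ be replaced by a larger number independent of $A$.
\end{theorem}
\begin{proof}
Take $\lambda=0$ and $\sigma=1$. Then $k=1$, $\Sigma=0$, $U=u$, $V=v$ and $T=A^\dag$, so $\Theta=-f$. The lower bound follows from $|f|\le q$ and (\ref{s1}). Multiplying the first relation in (\ref{Y}) by $Ru$ and using $Yu=1$ gives the identity of rational functions
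\begin{equation}
f(z)=-1/(v^HR(z)u), \label{fR}
\end{equation}
which recovers the upper bound (\ref{gks}) for all $z$. For the nilpotent Jordan block of order $n$ we have $f(z)=z^n$, and $q=r^n$ by (\ref{model}). By (\ref{s1}), $s_1/|f|\to1-r^2$ as $n\to\infty$.
\end{proof}

A converse with leading factor $(1-r)^2$ follows from Neumann series and the standard singular value estimates for Grushin problems \cite{Sj,Vogel}. What (\ref{converse}) adds is the best constant.

For the Jordan block, (\ref{s1}) and (\ref{lip}) give $s_1/s_2\le(1+r)r^n/(1-r^{n+1})$. With $n=10$, this places a disk of radius $0.481$ in $S_{10^{-3}}(A)$. The radius proved in \cite{GKS} is $0.470$, and the radius computed there is $0.486$.

The factorization $f=-BF$ also relates the coefficients of $f$ to the spectrum.

\begin{theorem} \label{thm:moments}
Let $\lambda$ be a simple eigenvalue, with $\kappa,\sigma,\mu_i,h$ as in (\ref{headline}). For $0<r<1$ put
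\[
c_j:=\sigma^ju^H(A_0^\dag)^jv,\qquad\kappa_r:=\kappa\prod_{i=2}^m\min\{1,|\mu_i|/r\}.
\]
Then
\begin{equation}
\kappa_r^{-1}\le\Bigl(\sum_{j\ge0}|c_j|^2r^{2j}\Bigr)^{1/2}\le\kappa_r^{-\gamma(r,r)} . \label{moments}
\end{equation}
Also, with $C:=2h+\sum_{i\ge2}(1/|\mu_i|-|\mu_i|)$, we have $|c_j|\le\kappa^{-1}(eC/j)^j$ for $1\le j<C$.
\end{theorem}
\begin{proof}
Take $\lambda=0$ and $\sigma=1$. Then
\[
\psi(z):=\sum_{j\ge0}c_jz^j=f(z)/z=-F(z)\prod_{i\ge2}b_{\mu_i}(z).
\]
Since $|c_0|=1/\kappa$, we have $|F(0)|=e^{-h}$. Put $x_i:=\max\{r,|\mu_i|\}$, so that $1/\kappa_r=e^{-h}\prod_{i\ge2}x_i$. By Jensen's formula this is the geometric mean of $|\psi|$ on the circle $|z|=r$. The middle term of (\ref{moments}) is the quadratic mean, which proves the first inequality.

On the same circle, Harnack's inequality for $-\log|F|$ gives
\begin{equation}
|\psi(z)|\le e^{-h\frac{1-r}{1+r}}\prod_{i\ge2}\frac{r+|\mu_i|}{1+r|\mu_i|} . \label{psi}
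\end{equation}
Replacing $|\mu_i|$ by $x_i$ can only increase the right side, and then (\ref{gamma}) with $d=r$ proves the second inequality.

Finally, $(1-r)/(1+r)\ge1-2r$ and $(r+x)/(1+rx)\le x+r(1-x^2)\le xe^{r(1/x-x)}$. So (\ref{psi}) gives $|\psi|\le\kappa^{-1}e^{Cr}$, and Cauchy's estimate with $r=j/C$ gives the last claim.
\end{proof}

Thus, for fixed $r$, the terms $|c_j|r^j$ that enter the bounds of \cite{GKS} are collectively small if and only if $\kappa_r$ is large. That is, $\lambda$ must remain ill-conditioned after the factor $r/|\mu_i|$ due to each close neighbor has been divided out. The estimates do not depend on $n$ or $\|A\|$. For instance, $\gamma(\frac12,\frac12)>0.32$.

\section{Larger Regions} \label{sec:large}
Outside $\D(\lambda,\sigma)$ the function $f$ can have poles, so no pointwise converse to (\ref{gks}) with a finite constant is possible. An averaged converse holds on any domain where $s_2$ stays away from zero.

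\begin{theorem} \label{thm:large}
Let $\Omega$ be a bounded domain containing an eigenvalue $\lambda$, and suppose $s_2\ge\delta>0$ on $\Omega$. Let $\omega$ be the harmonic measure of $\Omega$ at $\lambda$. Then
\begin{equation}
0\le\int_{\partial\Omega}\log\frac{|f(z)|}{s_1(z)}\,d\omega(z)\le\frac1{\delta^2}\int_{\partial\Omega}|z-\lambda|^2\,d\omega(z). \label{mean}
\end{equation}
In particular, if $\Omega=\D(\lambda,t)$, the geometric mean of $|f|/s_1$ on the boundary circle is at most $e^{t^2/\delta^2}$.
\end{theorem}
\begin{proof}
The first inequality follows from (\ref{fR}). For the second, take $\lambda=0$ and $\delta=1$. We use a regularized logarithmic determinant, a familiar device in nonselfadjoint spectral theory (see \cite{Sj}). Let
\[
\chi(x):=\begin{cases}\frac34-x+\frac14x^2,&0\le x\le1,\\ -\frac12\log x,&x\ge1,\end{cases}
\qquad W(z):=\sum_{j=1}^n\chi(s_j(z)^2).
\]
The function $\chi$ is decreasing and of class $C^2$. We claim that $W+|z|^2$ is subharmonic in $\Omega$.

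Write $P:=A-zI=\sum_js_ju_jv_j^H$. For an integer $\nu\ge1$,
\[
\partial_{\bar z}\partial_z\operatorname{tr}(P^HP)^\nu
=-\nu\,\partial_{\bar z}\operatorname{tr}\bigl((P^HP)^{\nu-1}P^H\bigr)
=\nu\sum_{i=0}^{\nu-1}\operatorname{tr}\bigl((P^HP)^i(PP^H)^{\nu-1-i}\bigr).
\]
By linearity, every polynomial $\chi_0$ therefore satisfies
\begin{equation}
\Delta\sum_j\chi_0(s_j^2)=4\sum_{j,l}\varphi_0[s_j^2,s_l^2]\,|v_j^Hu_l|^2,\qquad\varphi_0(x):=x\chi_0'(x), \label{laplace}
\end{equation}
where brackets denote divided differences.

Now $\varphi(x):=x\chi'(x)=\frac12(\max\{1-x,0\}^2-1)$. In $\Omega$ we have $s_j\ge1$ for $j\ge2$. Hence $\varphi[s_j^2,s_l^2]$ is $0$ if $j,l\ge2$, at least $-\frac12$ if exactly one index is $1$, and at least $-1$ if $j=l=1$. The matrix $(|v_j^Hu_l|^2)$ is doubly stochastic, so the right side of (\ref{laplace}), formed with $\varphi$, is at least $-4$.

Approximate $\chi$ by polynomials in the $C^2$ norm, on an interval containing all $s_j(z)^2$ for $z\in\overline\Omega$. The divided differences converge uniformly. Thus $W$ is a uniform limit of smooth functions whose Laplacians on $\Omega$ are at least $-4-o(1)$, and the claim follows.

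Consider the polynomial $a(z):=v^H\operatorname{adj}(A-zI)u$, which equals $-\det(A-zI)/f(z)$ by (\ref{fR}). The singular value decomposition of $A$ gives $|a(0)|=s_2(0)\cdots s_n(0)$. On $\overline\Omega$ we have $W=\chi(s_1^2)-\log(s_2\cdots s_n)$. Therefore $\log|a|+W$ equals $\frac34$ at $0$, and away from the eigenvalues,
\[
\log|a|+W=\log(s_1/|f|)+\chi(s_1^2)\le\log(s_1/|f|)+\tfrac34 .
\]
The function $\log|a|+W+|z|^2$ is subharmonic in $\Omega$ and upper semicontinuous on $\overline\Omega$, so its value at $0$ is at most its integral against $\omega$. Since finite sets have harmonic measure zero, this is (\ref{mean}).
\end{proof}

For large Jordan blocks and $\Omega=\D(0,t)$, $t<1$, the middle term of (\ref{mean}) tends to $-\log(1-t^2)\ge t^2$, and we may take $\delta=1-t$. Letting $t\to0$ shows that the constant $1$ on the right cannot be lowered.

Quadratic growth in the radius is also necessary. Let $A_n$ have superdiagonal $\sqrt1,\ldots,\sqrt{n-1}$ and zeros elsewhere. The first $n-1$ rows $M$ of $A_n-zI$ satisfy $MM^H=I+(A_{n-1}-zI)^H(A_{n-1}-zI)$, so $s_2\ge1$ on all of $\mathbb C$. The vector $x=(z^j/\sqrt{j!})_{j=0}^{n-1}$ satisfies $\|(A_n-zI)x\|=|f(z)|$. Hence $|f|/s_1\ge\|x\|$, which tends to $e^{|z|^2/2}$ as $n\to\infty$.

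\section{Inner Products of Singular Vectors} \label{sec:inner}
We now center the disk at a point $z$ that is not an eigenvalue and for which $\rho:=s_1(z)/s_2(z)<1$. Let $u_1,v_1$ be unit singular vectors with $(A-zI)v_1=s_1(z)u_1$. They are the leading right and left singular vectors of $R(z)$. Define
\[
L(x):=\frac{2x\log(1/x)}{1-x^2}\quad(0<x<1),\qquad L(1):=1 .
\]
Since $L(e^{-y})=y/\sinh y$, this function is increasing.

\begin{theorem} \label{thm:inner}
Let $z+s_2(z)\mu_i$, $i=1,\ldots,m$, be the eigenvalues of $A$ in $\D(z,s_2(z))$. Then
\begin{equation}
\left|\frac{1-\rho^2}{\rho}\,u_1^Hv_1-\sum_{i=1}^m\Bigl(\frac1{\mu_i}-\bar\mu_i\Bigr)\right|\le2\log\frac{|\mu_1\cdots\mu_m|}{\rho} . \label{inner1}
\end{equation}
If $0<d\le1$ and $\D(z,ds_2(z))$ contains no eigenvalue, then
\begin{equation}
|u_1^Hv_1|\le L(\rho)/L(d). \label{inner2}
\end{equation}
For given $\rho$ and $\mu_i$, the right side of (\ref{inner1}) cannot be reduced. The bound (\ref{inner2}) is attained when $\rho=d^j$ for an integer $j\ge2$, and it is best possible for every $\rho$ when $d=1$.
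\end{theorem}
\begin{proof}
Take $z=0$ and $s_2(0)=1$. Then $\Theta=(\rho-\Phi)/(1-\rho\Phi)$, so $\Theta(0)=\rho$ and $\Theta'(0)=-(1-\rho^2)u_1^Hv_1$. Logarithmic differentiation of $\Theta=BF$ shows that the left side of (\ref{inner1}) is $|F'(0)/F(0)|$. The analytic function $-\log F$ has nonnegative real part, equal at $0$ to $h=\log(|\mu_1\cdots\mu_m|/\rho)$. Its derivative at $0$ therefore has modulus at most $2h$, which is (\ref{inner1}). It follows that
\[
\frac{1-\rho^2}\rho\,|u_1^Hv_1|\le2h+\sum_i\frac{2\log(1/|\mu_i|)}{L(|\mu_i|)}\le\frac{2\log(1/\rho)}{L(d)},
\]
which is (\ref{inner2}).

For a nonsingular model matrix $K$ of order at least $2$, the right side of (\ref{inner1}) is zero. Taking all $j$ eigenvalues of $K$ equal to $d$ gives equality in (\ref{inner2}). For $h>0$, the smallest singular value of the matrix (\ref{extremal}) belongs to its first block. Applying (\ref{inner1}) to $K$ gives, for its singular vectors,
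\[
\frac{1-t^2\rho^2}{t\rho}\,u_1^Hv_1=\sum_i\Bigl(\frac1{t\mu_i}-t\bar\mu_i\Bigr)+\ell\Bigl(\frac1t-t\Bigr)\bar\xi .
\]
As $\ell\to\infty$, we have $t\to1$ and the last term tends to $2h\bar\xi$. So (\ref{inner1}) is sharp, and the case $m=0$ shows that (\ref{inner2}) is sharp for $d=1$.
\end{proof}

\begin{corollary} \label{cor:inner}
Let $0<d<1$. If $z\in S_\epsilon(A)$ and $|z-\lambda|>\frac d{1-d}\,s_2(\lambda)$ for every eigenvalue $\lambda$, then $|u_1^Hv_1|<L(\epsilon)/L(d)$.
\end{corollary}
\begin{proof}
By (\ref{lip}), $ds_2(z)\le ds_2(\lambda)+d|z-\lambda|<|z-\lambda|$ for each $\lambda$, so (\ref{inner2}) applies.
\end{proof}

For fixed $d$, the inner product is thus $O(\epsilon\log(1/\epsilon))$ on all of $S_\epsilon(A)$ outside these disks, for every matrix. The logarithm in (\ref{inner2}) cannot be removed. Some neighborhood of the eigenvalues must also be excluded, since for a normal matrix $|u_1^Hv_1|=1$.

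\section{Some Consequences and Open Problems} \label{sec:open}
Corollary \ref{cor:s1} applies to approximations of any rank. If $1\le k<n$, the best rank $k$ approximation of $R(z)$, $z\in\D$, has relative error
\[
s_1(z)/s_{k+1}(z)\le\frac{1+r}{1-r}\,q_+(z)^{1/k}.
\]
Theorem \ref{thm:main} controls only the product $s_1\cdots s_k$, and we do not know the optimal bounds for the individual factors when $k>1$.

In \cite{GW} and \cite[Section 4.5]{CG}, spectral set bounds are examined under two conditions: that $R(z)$ is nearly of rank one, and that its leading singular vectors are nearly orthogonal. Corollary \ref{cor:inner} shows that, away from the eigenvalues, the first condition implies the second.

The exclusion test for $S_\epsilon(A)$ in item 2 of Theorem \ref{thm:regions} is not claimed to be optimal, since it treats $s_1$ and $s_2$ separately. Also, when $h>0$ our extremal matrices have unbounded order, so better regions may exist for fixed $n$.

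Finally, Theorem \ref{thm:moments} concerns the numbers $\sigma^ju^H(A_0^\dag)^jv$, which are the ones that enter the bounds on $s_1$. It does not settle the size of the angle between $u$ and $(A_0^\dag)^jv$ when the latter vector is much shorter than $\sigma^{-j}$.

\end{document}
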